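# Transductive Ranking on Graphs: Sharp Generalization Rates Below the Stability Term

Claude

*Autonomous unpublished manuscript*

**Abstract**

In transductive ranking, a learner sees real-valued labels on $m$ of the $n$ vertices of a graph and must order all the vertices. Agarwal (2008) bounded the generalization error of a kernel-regularized algorithm for this problem through its stability coefficient. We prove a bound for the same algorithm that depends on the kernel only through its eigenvalues and can be polynomially smaller than the stability coefficient itself. We also prove a lower bound for every spectrum. The two agree up to constants when the eigenvalues satisfy a doubling condition, and up to the square root of a logarithm in general. For eigenvalues $j^{-a}$, $m\le n/2$ and regularization parameter $m^{-a}\le\lambda\le m^{-1/2}$, the worst-case gap in the clipped hinge loss has order $(\lambda m^a)^{-1/(2a-1)}+\sqrt{\ln(1/\delta)/m}$.

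## 1 Introduction

Agarwal (2008) proposed to rank the vertices of a graph by minimizing a pairwise hinge loss plus $\lambda$ times the squared norm given by a graph kernel $\mathbf K$. Her main result (Theorem 8 there) concerns labels in $[0,M]$ and a training set $S$ drawn without replacement. In the notation of Section 2, it states that with probability at least $1-\delta$,

$$R_V(f_S)<R_S^{\ell_1}(f_S)+\frac{64K_{\max}(n-m)}{\lambda mn}+2\Big(\frac{16K_{\max}}{\lambda}+M\Big)\sqrt{\frac{2(n-m)}{mn}\ln\frac1\delta},\tag{1}$$

where $K_{\max}=\max_iK_{ii}$. Her Theorem 4 is the analogue for sampling with replacement. Both proofs bound the generalization gap in the clipped loss $\ell_1$, using uniform stability with coefficient $\beta=16K_{\max}/(\lambda m)$.

Stability bounds for independent samples have since been sharpened (Feldman and Vondrák, 2019; Bousquet et al, 2020), also for pairwise losses (Lei et al, 2020). The optimal general bound has order $\beta\ln(1/\delta)+M\sqrt{\ln(1/\delta)/m}$ (Nguyen-Cung and Nguyen, 2026a,b; Dewasurendra, 2026). For algorithms that are stable in a Hilbert norm, Liu et al (2017) obtain the first term with $\sqrt{\ln(1/\delta)}$ in place of $\ln(1/\delta)$. All these bounds are at least of order $\beta$.

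A second line of work uses Rademacher complexity, for transduction (El-Yaniv and Pechyony, 2009) and for graph ranking (Saha et al, 2018). Its localized versions use the spectrum of the kernel (Bartlett et al, 2005; Tolstikhin et al, 2014; Yang, 2026). They give fast rates for excess risk under a variance condition, or when the training error is multiplied by a constant larger than one.

In this paper we show that the gap itself is governed by

$$\min_k\Big\{M\sqrt{\frac{k+\ln(1/\delta)}m}+\frac1{\lambda m}\sum_{j>k}\mu_j\Big\},$$

where $\mu_1\ge\mu_2\ge\cdots$ are the eigenvalues of $\mathbf K/n$ and, in this introduction only, $m\le n/2$. The leading directions cost only their number, and the stability cost is paid only on the tail of the spectrum.

For example, take $M=1$ and $\mu_j=j^{-a}$ with $a>1$. At fixed confidence and for $m^{-a}\le\lambda\le m^{-1/2}$, the orders are as follows.

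| Quantity | Order | $a=2,\ \lambda=1/m$ |
|---|---|---|
| Gap bound in (1) | at least $1/(\lambda\sqrt m)$ | vacuous |
| Any bound containing $\beta$ | at least $1/(\lambda m)$ | vacuous |
| Local kernel complexity $(\frac1m\sum_j\min\{1,\mu_j/\lambda\})^{1/2}$ | $(\lambda m^a)^{-1/(2a)}$ | $m^{-1/4}$ |
| Our upper and lower bounds | $(\lambda m^a)^{-1/(2a-1)}$ | $m^{-1/3}$ |

Section 2 fixes notation. Section 3 shows that a regularized minimizer lies, with high probability, in one of a small number of small ellipsoids. Section 4 gives the generalization bound, the lower bound, and a consequence for the Laplacian kernel. Section 5 discusses what remains open.

## 2 Preliminaries

Let $V=\{1,\dots,n\}$ carry fixed labels $y_i\in[0,M]$. For $f:V\to\mathbb R$ define

$$\begin{aligned}
\ell_{\rm disc}(f,i,j)&=|y_i-y_j|\big(\mathbf I_{\{(y_i-y_j)(f_i-f_j)<0\}}+\tfrac12\mathbf I_{\{f_i=f_j\}}\big),\\
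\ell_{\rm h}(f,i,j)&=\big(|y_i-y_j|-(f_i-f_j)\,{\rm sgn}(y_i-y_j)\big)_+,\\
\ell_1(f,i,j)&=\min\{\ell_{\rm h}(f,i,j),\,|y_i-y_j|\}.
\end{aligned}$$

These losses are symmetric in $i,j$, and $\ell_{\rm disc}\le\ell_1\le M$. Both $\ell_{\rm h}$ and $\ell_1$ are 1-Lipschitz in $f_i-f_j$, and $\ell_{\rm h}$ is convex. For a sample $S=(i_1,\dots,i_m)$ put $R^\ell_S(f)=\binom m2^{-1}\sum_{k<l}\ell(f,i_k,i_l)$. The ranking error is $R_V=R_V^{\ell_{\rm disc}}$.

Write the positive semi-definite (PSD) kernel as $K_{ij}=\langle x_i,x_j\rangle$ with $x_i\in\mathbb R^n$, and identify $v\in\mathbb R^n$ with the function $i\mapsto\langle v,x_i\rangle$. The algorithm returns

$$f_S=\arg\min_v\big\{R_S^{\ell_{\rm h}}(v)+\lambda\|v\|^2\big\}.$$

This is problem (29) of Agarwal (2008), understood, as it is there, as regularization in the column space of $\mathbf K$.

Let $2\le m<n$. The sample is drawn uniformly, either with replacement ($\mathscr U^m$) or without ($\mathscr T_m$). Put $q=m$ in the first model and $q=\min\{m,n-m\}$ in the second, and let

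$$\eta=q/m^2.$$

Under $\mathscr T_m$ we have $\frac{n-m}{mn}\le\eta\le\frac{2(n-m)}{mn}$. With $S'$ an independent copy of $S$, the *gap* is

$$\Delta(S)=\mathbf E_{S'}\big[R^{\ell_1}_{S'}(f_S)\big]-R_S^{\ell_1}(f_S).$$

Under $\mathscr T_m$ the expectation equals $R_V^{\ell_1}(f_S)$, so $R_V(f_S)\le R_S^{\ell_1}(f_S)+\Delta(S)$. Under $\mathscr U^m$ the same inequality holds with the right side multiplied by $1+\frac1{n-1}$. Any sample can be turned into any other by replacing at most $q$ entries, so

$$|\Delta(S)|\le 2Mq/m=2M\sqrt{\eta q}.\tag{2}$$

Fix $\mu_1\ge\dots\ge\mu_n\ge0$ with $\mu_1>0$. Let $\mathscr K(\mu)$ be the set of PSD matrices $\mathbf K$ such that the $j$th largest eigenvalue of $\mathbf K/n$ is at most $\mu_j$ for every $j$. Define

$$\gamma(\tau)=\sum_j\ln\Big(1+\frac{\mu_j}\tau\Big),\qquad \Xi=\min_{0\le k\le n}\Big\{M\sqrt{\eta k}+\frac\eta\lambda\sum_{j>k}\mu_j\Big\},\qquad \varepsilon=\Xi+M\sqrt{\eta\ln\frac e\delta}.$$

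The function $\gamma$ is the information gain familiar from Gaussian process prediction (Seeger et al, 2008).

We write $\|u\|_{\mathbf A}^2=u^T\mathbf Au$. The letters $C,c$ denote positive absolute constants whose values may change from line to line.

## 3 Localization of the Basic Algorithm

Liu et al (2017) place the output of a stable algorithm in a single ball and bound the complexity of that ball. We use many much smaller sets, whose centers solve a sequence of proximal problems. Geometrically increasing regularization is a known device in stochastic optimization (Allen-Zhu, 2018; Feldman et al, 2020). Here it appears only in the analysis. Each step is a version of the usual comparison between empirical and population minimizers (Steinwart and Christmann, 2008).

**Definition 1** *Let $\boldsymbol\Sigma$ be PSD. A random function $X:\mathbb R^n\to\mathbb R$ is $\boldsymbol\Sigma$-subgaussian if $\mathbf Ee^{s(X(v)-X(v'))}\le e^{s^2\|v-v'\|_{\boldsymbol\Sigma}^2/2}$ for all $s\in\mathbb R$ and all $v,v'$.*

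Below, $\max(\mathbf I,\mathbf B)$ denotes the PSD matrix $\mathbf B$ with each eigenvalue below 1 raised to 1.

**Theorem 1** *Let $F:\mathbb R^n\to\mathbb R$ be a random convex function on a finite probability space, with mean $\bar F$, such that $F-\bar F$ is $\boldsymbol\Sigma$-subgaussian. Let $\hat v$ minimize $F(v)+\lambda\|v\|^2$. For $\alpha>0$ and $t\ge1$ put*

$$\Gamma=\ln\det(\mathbf I+\boldsymbol\Sigma/\alpha),\qquad D=\Gamma+t,\qquad \mathbf A=\max(\mathbf I,\boldsymbol\Sigma/\alpha).$$

*There is a deterministic set $\mathscr N$ with $|\mathscr N|\le e^{5D}$ such that, with probability at least $1-e^{-t}$,*

$$\min_{h\in\mathscr N}\|\hat v-h\|_{\mathbf A}\le5\sqrt{\alpha D}/\lambda.$$

**Proof** Assume first that every realization of $F$ is differentiable, and put $g(h)=\nabla F(h)-\nabla\bar F(h)$. Taking $v=h+u/s$, $v'=h$ and $s\to\infty$ in Definition 1 gives $\mathbf Ee^{\langle u,g(h)\rangle}\le e^{\|u\|^2_{\boldsymbol\Sigma}/2}$.

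*Scales.* Let $s_i$ be the eigenvalues of $\boldsymbol\Sigma$. For $j\ge0$ set

$$\alpha_j=4^j\alpha,\quad \mathbf A_j=\max(\mathbf I,\boldsymbol\Sigma/\alpha_j),\quad \mathbf B_j=\mathbf A_j-\mathbf I,\quad k_j={\rm rank}\,\mathbf B_j,\quad r_j=\sqrt{5\alpha_jD}/\lambda.$$

Then $\mathbf B_j\preceq\mathbf A_j\preceq4\mathbf A_{j+1}$. Let $J$ be the first index with $k_J=0$. An eigenvalue counted in exactly $l\ge1$ of the ranks $k_j$ exceeds $4^{l-1}\alpha$, and $1+4^{l-1}\ge2^l$. Hence $\sum_jk_j\le\Gamma/\ln2$.

Let $\zeta$ be an independent standard Gaussian vector. As in Hsu et al (2012), for fixed $h$,

$$\mathbf E\exp\frac{\|g(h)\|^2_{\mathbf A_j^{-1}}}{4\alpha_j}=\mathbf E\exp\frac{\langle g(h),\mathbf A_j^{-1/2}\zeta\rangle}{\sqrt{2\alpha_j}}\le\prod_i\Big(1-\tfrac12\min\{1,s_i/\alpha_j\}\Big)^{-1/2}\le e^{\Gamma/2}.$$

The last step uses $(1-x/2)^{-1}\le1+x$ on $[0,1]$. By Markov's inequality,

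$$\mathbf P\big(\|g(h)\|_{\mathbf A_j^{-1}}>2\lambda r_j\big)\le e^{\Gamma/2-5D}.\tag{3}$$

*One step.* Define the deterministic map

$$\Pi_j(z)=\arg\min_v\{\bar F(v)+\lambda\|v\|^2+\lambda\|v-z\|^2_{\mathbf B_j}\}.$$

Let $h=\Pi_j(z)$ and $u=\hat v-h$. The optimality conditions are $\nabla F(\hat v)=-2\lambda\hat v$ and $\nabla\bar F(h)=-2\lambda h-2\lambda\mathbf B_j(h-z)$. Convexity of $F$ gives

$$0\le\langle\nabla F(\hat v)-\nabla F(h),u\rangle=-2\lambda\|u\|^2_{\mathbf A_j}+2\lambda\langle\mathbf B_j(\hat v-z),u\rangle-\langle g(h),u\rangle.$$

By the Cauchy–Schwarz inequality,

$$\|\hat v-h\|_{\mathbf A_j}\le\|\hat v-z\|_{\mathbf B_j}+\frac1{2\lambda}\|g(h)\|_{\mathbf A_j^{-1}}.\tag{4}$$

*The centers.* Put $\mathscr N_J=\{\Pi_J(0)\}$. Given $\mathscr N_{j+1}$, choose for each $h'\in\mathscr N_{j+1}$ an $r_j$-net of $\{v:\|v-h'\|_{\mathbf B_j}\le8r_j\}$ in the seminorm $\|\cdot\|_{\mathbf B_j}$. By the volume bound in dimension $k_j$, it needs at most $17^{k_j}$ points. Let $\mathscr N_j$ be the image of all these nets under $\Pi_j$. Since $k_j\ge1$ for $j<J$,

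$$|\mathscr N_0|\le17^{\Gamma/\ln2}\le e^{4.1\Gamma},\qquad \sum_j|\mathscr N_j|\le2e^{4.1\Gamma}.$$

By (3), outside an event of probability at most $2e^{4.6\Gamma-5D}\le e^{-t}$, we have $\|g(h)\|_{\mathbf A_j^{-1}}\le2\lambda r_j$ for all $j$ and all $h\in\mathscr N_j$.

In that case each $\mathscr N_j$ contains a point $h_j$ with $\|\hat v-h_j\|_{\mathbf A_j}\le2r_j$. For $j=J$ this follows from (4), because $\mathbf B_J=0$. If it holds for $j+1$, then $\|\hat v-h_{j+1}\|_{\mathbf B_j}\le4r_{j+1}=8r_j$. Some net point $z$ therefore has $\|\hat v-z\|_{\mathbf B_j}\le r_j$, and (4) gives the claim for $h_j=\Pi_j(z)$. Thus $\mathscr N=\mathscr N_0$ works, with the constant $2\sqrt5$ in place of 5.

*General $F$.* Convolve $F$ with a smooth probability density of small compact support. This preserves convexity and, by Jensen's inequality, the subgaussian property. As the support shrinks, each of the finitely many strongly convex objectives converges locally uniformly, so its minimizer converges. Since $2\sqrt5<5$, a small enough support gives the result. □

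## 4 Generalization Bounds

We first give the upper bound for a general kernel, then the lower bound, and finally the consequence for the Laplacian kernel.

### 4.1 Uniform Sampling With or Without Replacement

**Theorem 2** *Let $\mathbf K\in\mathscr K(\mu)$, $\lambda>0$ and $0<\delta<1$. Under either $\mathscr U^m$ or $\mathscr T_m$, with probability at least $1-\delta$, the following holds for all $\tau>0$, where $T=\gamma(\tau)+\ln(e/\delta)$:*

$$|\Delta(S)|\le C\Big(\sqrt{M\,R_S^{\ell_1}(f_S)\,\eta T}+\frac{MT}m+\frac{\eta\tau T}\lambda\Big).\tag{5}$$

*On the same event,*

$$|\Delta(S)|\le C\Big(M\sqrt{\eta T}+\frac{\eta\tau T}\lambda\Big).\tag{6}$$

The proof is in Appendix A.

**Remark** The crude estimate $\gamma(\tau)\le\sum_j\mu_j/\tau$, used with $\tau=\sum_j\mu_j/\ln(e/\delta)$, gives

$$|\Delta(S)|\le C\Big(\frac\eta\lambda\sum_j\mu_j+M\sqrt{\eta\ln\frac e\delta}\Big).\tag{7}$$

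For the exact eigenvalues, $\sum_j\mu_j={\rm tr}(\mathbf K)/n\le K_{\max}$. So for $\delta\le1/2$ this special case already implies Theorems 4 and 8 of Agarwal (2008), up to an absolute constant.

A better choice of $\tau$ gives the rate described in the introduction.

**Corollary 1** *On the event of Theorem 2,*

$$|\Delta(S)|\le C\varepsilon\sqrt\Lambda,\qquad\text{where }\Lambda=\ln\Big(e+\frac{\eta\sum_j\mu_j}{\lambda\varepsilon}\Big).$$

*If the doubling condition $\mu_j\le B\mu_{2j}$ holds for all $j\le n/2$, then also $|\Delta(S)|\le C\ln(2B)\,\varepsilon$.*

**Proof** Let $k$ attain the minimum in $\Xi$. Put $k_*=\varepsilon^2/(M^2\eta)$ and $\tau_*=\lambda M^2/\varepsilon$. Each of $k$, $\ln(e/\delta)$ and $\sum_{j>k}\mu_j/\tau_*$ is at most $k_*$. Also $M\sqrt{\eta k_*}=\eta\tau_*k_*/\lambda=\varepsilon$.

Take $\tau=\tau_*/\sqrt\Lambda$. By concavity of the logarithm, and because $x\ln(1+z/x)$ increases in $x$,

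$$\sum_{j\le k}\ln\Big(1+\frac{\mu_j}\tau\Big)\le k_*\ln\Big(1+\sqrt\Lambda\,\frac{\eta\sum_j\mu_j}{\lambda\varepsilon}\Big)\le2k_*\Lambda.$$

The terms $j>k$ contribute at most $k_*\sqrt\Lambda$ to $\gamma(\tau)$. Hence $T\le4k_*\Lambda$, and (6) gives the first claim.

For the second claim, put $k'=\lceil2k_*\rceil\le3k_*$. If $2k'>n$, then $q\le6k_*$ and (2) suffices. Otherwise $\mu_{k'}\le(k'-k)^{-1}\sum_{j>k}\mu_j\le\tau_*$, and doubling gives $\mu_j\le B^{\lceil\log_2(k'/j)\rceil}\tau_*$ for $j\le k'$. These exponents sum to at most $3k'$. So $T\le Ck_*\ln(2B)$ at $\tau=\tau_*$, and (6) applies again. □

### 4.2 Lower Bounds

Apart from the trivial cap (2), the quantity $\varepsilon$ cannot be reduced for any spectrum.

**Theorem 3** *There are absolute constants $c,\delta_0>0$ with the following property. For all $n,m,\lambda,M,\mu$ as in Section 2 and all $\delta$ with $e^{-cq}\le\delta\le\delta_0$, there are $\mathbf K\in\mathscr K(\mu)$ and labels in $\{0,M\}$ such that*

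$$\mathbf P_{S\sim\mathscr T_m}\big(\Delta(S)\ge c\min\{\varepsilon,Mq/m\}\big)>\delta.$$

The proof is in Appendix B. For a doubling spectrum and $\delta$ in this range, the worst-case $(1-\delta)$-quantile of the gap therefore has order exactly $\min\{\varepsilon,Mq/m\}$, with constants depending only on $B$.

For the example of the introduction, $\sum_{j>k}j^{-a}$ has order $k^{1-a}$ when $1\le k\le n/2$. The two terms of $\Xi$ balance at $k\asymp(\lambda\sqrt m)^{-2/(2a-1)}$. This gives $\Xi\asymp(\lambda m^a)^{-1/(2a-1)}$, with constants depending on $a$.

### 4.3 The Laplacian Kernel

Let $G$ be a connected, weighted, undirected graph with normalized Laplacian $\mathbf L$. Let $d_i$ be its weighted degrees, $d=\max_id_i$, $w_{\min}$ its least edge weight and $\rho$ its unweighted diameter. Theorem 5 of Agarwal (2008) states that $L^+_{ii}\le\rho d/w_{\min}$. We also need an eigenvalue estimate of a standard kind; see Lyons and Oveis Gharan (2018) for related results.

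**Lemma 1** *The $j$th largest eigenvalue of $\mathbf L^+/n$ is at most $2nd/(w_{\min}j^2)$.*

**Proof** Walk around a spanning tree, using each of its edges twice. Given $\mathbf f$, record $f_i/\sqrt{d_i}$ at each visit to a vertex $i$. This defines an injective linear map $\mathbf f\mapsto z\in\mathbb R^{2n-1}$ with

$$\|\mathbf f\|^2\le d\|z\|^2,\qquad \mathbf f^T\mathbf L\mathbf f\ge\frac{w_{\min}}2\sum_s(z_{s+1}-z_s)^2.$$

The $j$th nonzero eigenvalue of the unnormalized Laplacian of the path on $2n-1$ vertices is $4\sin^2\frac{\pi j}{2(2n-1)}\ge j^2/n^2$. By the Courant–Fischer theorem, that of $\mathbf L$ is at least $w_{\min}j^2/(2dn^2)$. □

**Corollary 2** *For $\mathbf K=\mathbf L^+$ and $S\sim\mathscr T_m$, with probability at least $1-\delta$,*

$$R_V(f_S)\le R_S^{\ell_1}(f_S)+C\min\Big\{\frac{\eta\rho d}{\lambda w_{\min}},\Big(\frac{M^2\eta^2nd}{\lambda w_{\min}}\Big)^{1/3}\Big\}+CM\sqrt{\eta\ln\frac e\delta}.$$

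**Proof** The minimum is deterministic, so its entries can be treated separately. The first follows from (7). For the second, apply Corollary 1 to the sequence of Lemma 1, for which $B=4$. Bound $\Xi$ by taking $k=\lceil(\sqrt\eta\,nd/(\lambda Mw_{\min}))^{2/3}\rceil$, or $k=n$ if that is smaller. □

On the unweighted path, $K_{\max}$ has order $n$. For fixed $\lambda$, $M$, $\delta$ and any $m\le n/2$, the stability coefficient then stays bounded away from zero, while Corollary 2 gives $O((n/m^2)^{1/3})$.

## 5 Discussion

We have determined the worst-case generalization gap of the kernel ranking algorithm, up to constants, for every doubling spectrum. The upper bound needs no bound on the diagonal of the kernel and no noise condition on the labels.

The results have three limitations. For spectra with abrupt drops, the upper and lower bounds may differ by the factor $\sqrt\Lambda$, which we have not removed. The lower bound concerns the $\ell_1$-gap, which is the quantity bounded in the proof of (1), and its kernels need not come from Laplacians. Finally, we have not computed the absolute constants, so (1) may be numerically smaller for some parameter values.

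## A Proof of Theorem 2

We use two standard facts about independent random variables (Boucheron et al, 2013).

- *Bounded differences.* If changing the $k$th variable changes $X$ by at most $c_k$, then $\mathbf Ee^{s(X-\mathbf EX)}\le\exp(s^2\sum_kc_k^2/8)$.
- *Bernstein's inequality.* If the $\xi_k$ are centered and $|\xi_k|\le M$, then $\|\sum_k\xi_k\|_{L_p}\le C\big(\sqrt{p\sum_k\mathbf E\xi_k^2}+pM\big)$ for $p\ge2$.

We also use the following consequence of generic chaining and the majorizing measure theorem.

**Theorem 4 (Talagrand; see Vershynin (2018), Theorems 8.5.5 and 8.6.1)** *Let $X$ be continuous and $\boldsymbol\Sigma$-subgaussian, let $\mathscr B$ be bounded, let $h\in\mathscr B$, and let $\zeta$ be standard Gaussian. For $p\ge1$, with probability at least $1-2e^{-p}$,*

$$\sup_{v\in\mathscr B}|X(v)-X(h)|\le C\Big(\mathbf E\sup_{v\in\mathscr B}\langle\zeta,\boldsymbol\Sigma^{1/2}(v-h)\rangle+\sqrt p\,\sup_{v\in\mathscr B}\|v-h\|_{\boldsymbol\Sigma}\Big).$$

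**A double sample.** We follow the classical ghost-sample method. Write independent samples $S,S'$ as the rows of an array with columns $(i_k^+,i_k^-)$, $1\le k\le m$. Under $\mathscr U^m$, use the order of the draws. Under $\mathscr T_m$, choose uniformly among the $m!\,|S\setminus S'|!$ arrangements in which each vertex of $S\cap S'$ fills both entries of one column. In both models, swapping the entries of any column preserves the law of the array.

If $q=m$, call every column *active*. If $q<m$, call a column active when its entries differ. There are at most $q$ active columns. Let $\mathscr P$ be the set of pairs $\{k,l\}$ that contain an active column.

Fix the array. For uniform $\sigma\in\{+,-\}^m$, put $S_\sigma=(i_k^{\sigma_k})_k$ and $x_{kl}=x_{i_k^{\sigma_k}}-x_{i_l^{\sigma_l}}$, and define

$$\boldsymbol\Sigma=\frac{16}m\binom m2^{-1}\sum_{\{k,l\}\in\mathscr P}\mathbf E_\sigma\big[x_{kl}x_{kl}^T\big].$$

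**Lemma 2** *For $\ell\in\{\ell_{\rm h},\ell_1\}$, the function $R^\ell_{S_\sigma}-\mathbf E_\sigma R^\ell_{S_\sigma}$ is $\boldsymbol\Sigma$-subgaussian.*

**Proof** Let $u=v-v'$ and $a_{kl}=(\mathbf E_\sigma\langle u,x_{kl}\rangle^2)^{1/2}$. The pair $(\sigma_k,\sigma_l)$ takes four equally likely values, so $|\langle u,x_{kl}\rangle|\le2a_{kl}$ always. By the Lipschitz property, flipping an active $\sigma_k$ changes $R^\ell_{S_\sigma}(v)-R^\ell_{S_\sigma}(v')$ by at most $c_k=4\binom m2^{-1}\sum_{l\ne k}a_{kl}$. Inactive signs have no effect. By the Cauchy–Schwarz inequality,

$$\sum_{k\text{ active}}c_k^2\le\frac{64}m\binom m2^{-1}\sum_{\mathscr P}a_{kl}^2=4\|u\|^2_{\boldsymbol\Sigma}.$$

The bounded differences inequality finishes the proof. □

**Lemma 3** *Let $\tau,t>0$ and $\alpha=256\eta\tau$. With probability at least $1-2e^{-t}$ over the array, $\ln\det(\mathbf I+\boldsymbol\Sigma/\alpha)\le3\gamma(\tau)+2t$.*

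**Proof** For a sample $U$, let $\mathbf H_U=|U|^{-1}\sum_{i\in U}x_ix_i^T$. Let $\mathbf W_k$ be the sum of $x_ix_i^T$ over the two entries of column $k$. Since $\mathbf E_\sigma x_{kl}x_{kl}^T\preceq\mathbf W_k+\mathbf W_l$,

$$\boldsymbol\Sigma\preceq\frac{32}{m^2}\Big(\sum_{k\text{ active}}\mathbf W_k+\frac q{m-1}\sum_{k\text{ inactive}}\mathbf W_k\Big).$$

Take $(U,U')=(S,S')$ if $q=m$, and $(U,U')=(V\setminus S,V\setminus S')$ otherwise. Each of $U,U'$ is a uniform sample of size $q$, and the first sum is at most $q(\mathbf H_U+\mathbf H_{U'})$. The second sum is at most $2n\mathbf H_V$, and it occurs only when $m>n/2$, in which case $m-1\ge n/4$. Therefore

$$\boldsymbol\Sigma\preceq256\eta\,(\mathbf H_U+\mathbf H_{U'}+\mathbf H_V).\tag{8}$$

Expand $\det(\mathbf I+\mathbf H_U/\tau)$ in principal minors of the Gram matrix of $U$. Minors with a repeated vertex vanish. In both models, the expected number of minors whose vertices form a given set $I\subseteq V$ without repetition is at most $(q/n)^{|I|}$. Hence

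$$\mathbf E\det(\mathbf I+\mathbf H_U/\tau)\le\sum_{I\subseteq V}(n\tau)^{-|I|}\det\mathbf K_{I,I}=\det(\mathbf I+\mathbf H_V/\tau)\le e^{\gamma(\tau)}.$$

Apply Markov's inequality to $U$ and to $U'$. Then use (8) and the inequality $\det(\mathbf I+\mathbf X+\mathbf Y)\le\det(\mathbf I+\mathbf X)\det(\mathbf I+\mathbf Y)$ for PSD matrices. □

**Proof** [of Theorem 2] Fix $\tau>0$ and $t\ge1$. Until Step 4, write

$$T=\gamma(\tau)+t,\qquad b=\frac{MT}m+\frac{\eta\tau T}\lambda.$$

Let $\xi_{kl}(v)=\ell_1(v,i_k^{\sigma_k},i_l^{\sigma_l})$, and define

$$R^*_\sigma(v)=\binom m2^{-1}\sum_{\mathscr P}\xi_{kl}(v),\qquad \bar R^*=\mathbf E_\sigma R^*_\sigma,\qquad Q(v)=\binom m2^{-1}\sum_{\mathscr P}\mathbf E_\sigma\xi_{kl}(v)^2.$$

Then $Q\le M\bar R^*$. Pairs outside $\mathscr P$ do not depend on $\sigma$, so $Y_\sigma:=R^*_\sigma-\bar R^*$ equals $R^{\ell_1}_{S_\sigma}-\mathbf E_\sigma R^{\ell_1}_{S_\sigma}$.

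*Step 1: a fixed function.* Following Hoeffding (1963), let $\pi$ be a uniformly random matching of the columns with $m'=\lfloor m/2\rfloor$ pairs. Then

$$Y_\sigma(v)=\mathbf E_\pi\frac1{m'}\sum_{\{k,l\}\in\pi\cap\mathscr P}(\xi_{kl}-\mathbf E_\sigma\xi_{kl}).$$

For fixed $\pi$ the summands are independent, and $\mathbf E_\pi\sum_{\pi\cap\mathscr P}\mathbf E_\sigma\xi_{kl}^2=m'Q(v)$. The inequalities of Minkowski, Bernstein and Jensen give, for $p\ge2$,

$$\|Y_\sigma(v)\|_{L_p}\le C\big(\sqrt{pQ(v)/m}+pM/m\big).\tag{9}$$

The triangle inequality in $L_2$ and the Lipschitz property give

$$\sqrt{Q(h)}\le\sqrt{Q(v)}+\tfrac14\sqrt m\,\|v-h\|_{\boldsymbol\Sigma}.\tag{10}$$

*Step 2: the learned function.* Fix an array satisfying the conclusion of Lemma 3. By Lemma 2, Theorem 1 applies to $F=R^{\ell_{\rm h}}_{S_\sigma}$ with $\alpha=256\eta\tau$, and $D\le3T$. Put $r=5\sqrt{\alpha D}/\lambda$ and $\mathscr B_h=\{v:\|v-h\|_{\mathbf A}\le r\}$.

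The eigenvalues of $\boldsymbol\Sigma\mathbf A^{-1}$ are $\min\{s_i,\alpha\}$, and their sum is at most $2\alpha\Gamma$. Thus

$$\sup_{\mathscr B_h}\|v-h\|_{\boldsymbol\Sigma}\le r\sqrt\alpha,\qquad \mathbf E\sup_{\mathscr B_h}\langle\zeta,\boldsymbol\Sigma^{1/2}(v-h)\rangle\le r\sqrt{2\alpha D}.$$

Take $p=6D$ in Theorem 4 and in (9), and apply Markov's inequality to the latter. For fixed $h$, with probability at least $1-3e^{-6D}$,

$$\sup_{v\in\mathscr B_h}|Y_\sigma(v)|\le C\big(\sqrt{DQ(h)/m}+MD/m+\alpha D/\lambda\big).$$

The same is true of $Y_{-\sigma}$. Take a union bound over $h\in\mathscr N$ and both signs, include the event of Theorem 1, and apply (10). With probability at least $1-7e^{-t}$, at $v=f_{S_\sigma}$,

$$|Y_\sigma(v)|+|Y_{-\sigma}(v)|\le C\big(\sqrt{M\bar R^*(v)T/m}+b\big).$$

In particular $\bar R^*(v)\le R^*_\sigma(v)+\frac12\bar R^*(v)+Cb$. So $\bar R^*(v)$ may be replaced by $R^*_\sigma(v)$ in this bound.

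Now average over the array and use its invariance under swaps. Write $R^*_+$ for $R^*_\sigma$ at the all-plus signs. With probability at least $1-9e^{-t}$ over the array,

$$|R_{S'}^{\ell_1}(f_S)-R_S^{\ell_1}(f_S)|\le C\big(\sqrt{MR^*_+(f_S)T/m}+b\big).\tag{11}$$

*Step 3: removing $S'$.* Given $S$, each of its entries lies in an active column with probability at most $q/m$. Hence, for any $v$ determined by $S$,

$$\mathbf E[R^*_+(v)\mid S]\le\frac{2q}mR_S^{\ell_1}(v).\tag{12}$$

Let $R(v)=\mathbf ER^{\ell_1}_{S'}(v)$. For fixed $v$, swap invariance, (9) with $p=2$, and (12) give

$$2\,{\rm Var}\,R^{\ell_1}_{S'}(v)=\mathbf E(Y_\sigma(v)-Y_{-\sigma}(v))^2\le C\big(\eta MR(v)+M^2/m^2\big).$$

By the inequalities of Markov and Chebyshev, each of the following has conditional probability at least $3/4$ given $S$:

$$R^*_+(f_S)\le\frac{8q}mR_S^{\ell_1}(f_S),\qquad |R^{\ell_1}_{S'}(f_S)-R(f_S)|\le C\big(\sqrt{\eta MR(f_S)}+M/m\big).$$

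Outside a set of samples $S$ of probability at most $18e^{-t}$, (11) has conditional probability greater than $1/2$. For each remaining $S$, some array satisfies all three inequalities. Therefore

$$|\Delta(S)|\le C\Big(\sqrt{MR_S^{\ell_1}(f_S)\eta T}+b+\sqrt{\eta MR(f_S)}\Big).$$

We have $R(f_S)\le R_S^{\ell_1}(f_S)+|\Delta(S)|$ and $\eta M\le b$. The arithmetic–geometric mean inequality thus removes the last term, at the cost of a larger $C$.

*Step 4: all $\tau$.* The function $\gamma$ decreases continuously from $\infty$ to 0. For each integer $j\ge1$, apply Step 3 with $\tau_j=\gamma^{-1}(j)$ and $t_j=j+\ln(18/\delta)$. The failure probabilities sum to less than $\delta$. Given $\tau$, take $j=\lceil\gamma(\tau)\rceil$. Then $\tau_j\le\tau$ and $j+t_j\le5(\gamma(\tau)+\ln(e/\delta))$, which proves (5).

If $T\le q$, then $MT/m\le M\sqrt{\eta T}$, so (6) follows from (5). If $T>q$, it follows from (2). □

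## B Proof of Theorem 3

By taking $c\le1$ and $\delta_0$ small, we may assume that $q$ exceeds any given absolute constant. Put $\varepsilon_0=\min\{\Xi,Mq/m\}$ and $\varepsilon_1=M\sqrt{\eta\ln(e/\delta)}$. It suffices to produce a gap of order $\max\{\varepsilon_0,\varepsilon_1\}$.

In both cases below, a set $P$ of $N$ vertices has label $M$ and all other vertices have label 0. The count $p=|S\cap P|$ has mean $\bar p=mN/n$ and variance at most $q/4$. Thus $\mathbf P(|p-\bar p|\le\sqrt q)\ge3/4$. The fraction of training pairs with unequal labels is $\varphi(p)=p(m-p)/\binom m2$, and the corresponding fraction in $V$ is $\mathbf E\varphi(p)$.

**Case 1: $\varepsilon_0\le\varepsilon_1$.** Take $\mathbf K=0$ and $N=\lfloor n/4\rfloor$. Then $\Delta(S)=M(\mathbf E\varphi(p)-\varphi(p))$. We have $\mathbf E\varphi(p)\ge\varphi(\bar p)-1/m$, and $\varphi'\ge1/m$ on $[0,m/4]$. Hence $\Delta(S)\ge M(\bar p-p-1)/m$ whenever $p\le\bar p$.

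Consecutive hypergeometric probabilities satisfy

$$\frac{\mathbf P(p=x-1)}{\mathbf P(p=x)}=\frac{x(n-N-m+x)}{(N-x+1)(m-x+1)}.$$

Moreover $\bar p(n-N-m+\bar p)=(N-\bar p)(m-\bar p)$, and each of these four factors is at least $q/5$. Let $s$ be an integer with $2\sqrt q\le s\le q/20$. The ratio is then at least $e^{-C_1s/q}$ for $|x-\bar p|\le2s$, where $C_1$ is absolute. Shifting the window $|x-\bar p|\le\sqrt q$ down by $s$ steps gives

$$\mathbf P(p\le\bar p-s/2)\ge\tfrac34e^{-C_1s^2/q}.$$

Choose $s=\lfloor\sqrt{q\ln(1/\delta)/(2C_1)}\rfloor$, which is admissible when $c$ and $\delta_0$ are small. With probability at least $\frac34\sqrt\delta>\delta$, we get $\Delta(S)\ge M(s/2-1)/m\ge c\varepsilon_1$.

**Case 2: $\varepsilon_0>\varepsilon_1$.**

*The kernel.* Let $\tau=\lambda M^2/\varepsilon_0$ and $k=|\{j:\mu_j>\tau\}|$. Since $M\sqrt{\eta k}\le\varepsilon_0/4+\eta k\tau/\lambda$, the definition of $\Xi$ gives

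$$\sum_j\min\{\mu_j,\tau\}\ge\frac{3\lambda\varepsilon_0}{4\eta}.$$

The terms with $j\le n/16$ carry at least $1/32$ of this sum. Scale them down by a common factor to obtain $\nu_j\le\min\{\mu_j,\tau\}$, for $j\le n/16$, with

$$\kappa:=\sum_j\nu_j=c_0\lambda\varepsilon_0/\eta,\qquad c_0=10^{-4}.$$

Then $\kappa/(\lambda m)\le c_0M$ and $\eta\kappa\tau/\lambda^2=c_0M^2$.

Take $N=\lfloor n/2\rfloor$, and set

$$n_j=1+\Big\lfloor\frac{n\nu_j}{16\kappa}\Big\rfloor,\qquad a_j^2=\frac{n\nu_j}{2n_j-1}\le16\kappa.$$

Choose disjoint clusters in $P$ of sizes $2n_j-1$; their total size is at most $3n/16$. In cluster $j$, give $n_j$ vertices the feature $+a_j\mathbf e_j$ and the other $n_j-1$ the feature $-a_j\mathbf e_j$, where the $\mathbf e_j$ are orthonormal. All remaining features are zero. The nonzero eigenvalues of $\mathbf K/n$ are the nonzero $\nu_j$, so $\mathbf K\in\mathscr K(\mu)$.

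*The learned function.* Pairs with equal labels have zero loss, and vertices outside $P$ have score zero. The objective therefore separates over clusters. Suppose $S$ contains $u_+$ plus vertices and $u_-$ minus vertices of cluster $j$. If $a_j>0$, the score $\theta$ of the plus vertices minimizes

$$\frac{m-p}{\binom m2}\big(u_+(M-\theta)_++u_-(M+\theta)_+\big)+\frac{\lambda\theta^2}{a_j^2}.$$

So $\theta$ is $b_j(u_+-u_-)$ clipped to $[-M,M]$, where

$$b_j=\frac{a_j^2(m-p)}{\lambda m(m-1)}.$$

This is also true if $a_j=0$. For $p\ge1$ we have $b_j\le16\kappa/(\lambda m)\le M/2$.

A vertex $i\in P$ has $\ell_1$-loss $\phi_i=M-(f_S(i))_+$ against every vertex outside $P$. Writing bars for averages,

$$\Delta(S)=\varphi(p)\big(\bar\phi_P-\bar\phi_{S\cap P}\big)+\big(\mathbf E\varphi(p)-\varphi(p)\big)\bar\phi_P,\tag{13}$$

where the first term is zero if $p\in\{0,N\}$. The function $\varphi$ is $(4/m)$-Lipschitz on $[0,m]$, so the second term has expected absolute value at most $2M\sqrt\eta$.

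*The expected gap.* Condition on $p$, with $1\le p<N$. Then

$$\mathbf E\big[\bar\phi_P-\bar\phi_{S\cap P}\big]=\frac{N-p}{N^2}\sum_{i\in P}\big(\mathbf E[\phi_i\mid i\notin S]-\mathbf E[\phi_i\mid i\in S]\big).\tag{14}$$

Vertices outside the clusters contribute zero. Fix $i$ in cluster $j$. Let $W$ be a uniform $(p-1)$-subset of $P\setminus\{i\}$, and let $i'$ be uniform in the rest of $P\setminus\{i\}$. Then $W\cup\{i'\}$ and $W\cup\{i\}$ have the two conditional laws of $S\cap P$ that appear in (14).

Give weight $+1$ to the vertices of cluster $j$ with the same sign as $i$, weight $-1$ to its other vertices, and weight 0 to the rest. Let $X$ be the total weight of $W$, let $\omega$ be the weight of $i'$, and put $\chi(x)=\min\{M,b_jx_+\}$. The $i$th summand of (14) equals

$$\mathbf E[\chi(X+1)-\chi(X+\omega)],$$

and the integrand is nonnegative.

Suppose now that $i$ is a plus vertex. The set $P\setminus\{i\}$ contains $n_j-1$ vertices of each nonzero weight. Hence $X$ is symmetric, and

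$$\mathbf EX^2=2(n_j-1)\frac{(p-1)(N-p)}{(N-1)(N-2)}\le\frac{q\nu_j}{2\kappa}.$$

Here we used $\min\{p-1,N-p\}\le q$ and $N-2\ge n/4$. It follows that $b_j^2\,\mathbf EX^2\le128c_0M^2$, and so

$$\mathbf P(X\ge0)\ge\tfrac12,\qquad \mathbf P(b_jX>M/2)\le512c_0,\qquad \mathbf P(\omega=1)=\frac{n_j-1}{N-1}\le\tfrac14.$$

With probability at least $1/6$ we therefore have $X\ge0$, $b_j(X+1)\le M$ and $\omega\le0$. The summand is thus at least $b_j/6$. Since $n_ja_j^2\ge n\nu_j/2$, the right side of (14) is at least

$$\frac{N-p}{N^2}\cdot\frac{n\kappa(m-p)}{12\lambda m^2}.$$

If $|p-\bar p|\le\sqrt q$ and $q$ is large, then $p\ge m/4$, $m-p\ge m/4$ and $N-p\ge(n-m)/4$. All other values of $p$ contribute nonnegatively to the mean of the first term of (13). Averaging over $p$ gives, for an absolute constant $c_1>0$,

$$\mathbf E\Delta(S)\ge c\,\frac{(n-m)\kappa}{\lambda mn}-2M\sqrt\eta\ge3c_1\varepsilon_0-2M\sqrt\eta\ge2c_1\varepsilon_0.$$

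The last step holds for small $\delta_0$, because $\varepsilon_0>M\sqrt{\eta\ln(1/\delta_0)}$.

*From expectation to probability.* Apply (7) to the spectrum $\nu$ and integrate over the confidence level. This gives $\mathbf E\Delta(S)^2\le C\varepsilon_0^2$. By the Cauchy–Schwarz inequality,

$$2c_1\varepsilon_0\le c_1\varepsilon_0+\sqrt{C\varepsilon_0^2\,\mathbf P(\Delta(S)\ge c_1\varepsilon_0)}.$$

Hence $\mathbf P(\Delta(S)\ge c_1\varepsilon_0)\ge c_1^2/C$, which exceeds $\delta$ once $\delta_0<c_1^2/C$. □
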